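\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\sgn}{sgn}

\title{On Convex $k$-Sparse Decompositions of Signals that Preserve Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-norm invariant convex $k$-sparse decomposition reproduces every linear function of a signal. We ask how large $k$ must be in order to reproduce every multilinear polynomial of degree at most $d$. When the signal $\vv$ and the summands have entries bounded by $1$, and the $\ell_1$ norm is preserved on average, the answer is
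\[
\|\vv\|_1+h_{\lceil d/2\rceil}\sqrt{\|\vv\|_1-\|\vv\|_2^2}
\]
up to an additive constant depending only on $d$. Here $h_m$ is the largest zero of the $m$th Hermite polynomial. The formula holds for every signal in every dimension, and its second term remains asymptotically exact whenever $3\le d=o(\|\vv\|_1-\|\vv\|_2^2)$. As an application, we find the sparsity level at which polynomial inequalities pass from sparse vectors to a polytope.
\end{abstract}

\noindent{\bf Keywords:} Convex $k$-sparse decomposition, multilinear polynomials, limited independence, Hermite polynomials.

\section{Introduction}

Conditions in compressed sensing, such as the {\sl Restricted Isometry Property (RIP)} \cite{CT}, describe what a measurement does to sparse vectors. The vectors to which they must be applied are usually not sparse. A bridge between the two is the decomposition found by Xu and Xu \cite{XX} and by Cai and Zhang \cite{CZ}. After scaling, it says that if $\vv\in\R^n$ satisfies $\|\vv\|_\infty\le1$ and $\|\vv\|_1\le k$, then $\vv$ is a convex combination of $k$-sparse vectors $\vw_t$ with $\|\vw_t\|_\infty\le1$ and $\|\vw_t\|_1=\|\vv\|_1$.

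Such a decomposition reproduces the linear functions of $\vv$. In this paper we ask what it costs to reproduce the interactions between coordinates as well. Let $\cP_d$ be the space of real multilinear polynomials (degree at most one in each variable) of total degree at most $d$. For $\|\vv\|_\infty\le1$ and $d\ge1$, a {\sl decomposition of order $d$} consists of vectors $\vw_1,\dots,\vw_M$ with $\|\vw_t\|_\infty\le1$ and positive weights $x_t$ with sum $1$, such that
\begin{equation}\label{def}
\sum_t x_t\|\vw_t\|_1=\|\vv\|_1
\quad\mbox{and}\quad
\sum_t x_tf(\vw_t)=f(\vv)\quad\mbox{for all }f\in\cP_d.
\end{equation}
The $\ell_1$ norm is kept only on average because, as we shall see, exact invariance forces $\vw_t=\vv$ when $d\ge2$. We call the decomposition {\sl flat} if all $\vw_t$ lie in $\{0,\pm1\}^n$.

Let $k_d(\vv)$ be the least $k$ for which $\vv$ has a decomposition of order $d$ into $k$-sparse vectors. Let $\Delta_d(\vv)$ be the least value of $\max_t\big|\|\vw_t\|_1-\|\vv\|_1\big|$ over the flat decompositions of order $d$; it measures the loss of $\ell_1$ invariance. Put
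\[
s=\|\vv\|_1,\qquad \sigma=\sqrt{\|\vv\|_1-\|\vv\|_2^2}.
\]
Write $H_m$ for the monic Hermite polynomials, orthogonal for the standard normal density $\varphi$, and $h_m$ for the largest zero of $H_m$. Our main result (Theorems \ref{lower} and \ref{fixed}) is that
\begin{equation}\label{main}
k_d(\vv)=s+h_{\lceil d/2\rceil}\,\sigma+O_d(1),\qquad
\Delta_d(\vv)=h_{\lfloor d/2\rfloor+1}\,\sigma+O_d(1),
\end{equation}
uniformly in $n$ and $\vv$. The original decomposition gives $k_1(\vv)=\lceil s\rceil$, in agreement with $h_1=0$. Orders three and four need about $\sigma$ further nonzero entries, and orders five and six about $\sqrt3\,\sigma$. We also prove an explicit bound for all $d$ (Theorem \ref{uniform}), from which it follows that $k_d(\vv)-s\sim h_{\lceil d/2\rceil}\sigma$ throughout the range $3\le d=o(\sigma^2)$.

In probabilistic terms, $k_d(\vv)$ is the radius of the smallest Hamming ball about the origin that carries $d$-wise independent bits with means $|\vv(i)|$. The closest earlier work treats fair bits, for which $\sigma=\sqrt n/2$. Tiet\"av\"ainen's covering radius bound \cite{T} is a lower bound for this radius, proved with Krawtchouk polynomials. Boppana, H{\aa}stad, Lee and Viola \cite{BHLV} showed that $\Delta_d=O(\sigma\sqrt d)$. Bazzi \cite{B} obtained $\Delta_d\le2\sigma\sqrt d$ for sufficiently large $d\le n^{1/3}/\log^2n$, whereas the correct leading constant is $\sqrt2$. When all means are equal, symmetrization reduces such questions to a moment problem in one variable; see also \cite{BGP}. For unequal means, Ramachandra and Natarajan \cite{RN} found sharp bounds for the union and the intersection of pairwise independent events, which decide the case $d=2$, $k=n-1$.

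A general signal has no symmetry, and this is the difficulty in the upper bounds. We replace symmetrization by an identity for a random deletion of coordinates, and by a local limit theorem in which an arbitrary polynomial of low degree serves as a weight.

Section 2 contains the bounds that hold for all orders. Section 3 completes the proof of (\ref{main}). The application to polynomial inequalities is given in Section 4.

\section{Convex $k$-Sparse Decomposition of Order $d$}

We begin with some reductions. Changing signs of coordinates, we may assume that $\vv=p\in[0,1]^n$. Since $\sum_tx_t\vw_t=p$, the first condition in (\ref{def}) says exactly that all $\vw_t$ are nonnegative. Regard the decomposition as a random vector $\vw$. If $d\ge2$, its coordinates are uncorrelated, so $\mathrm{Var}\,\|\vw\|_1=\sum_i\mathrm{Var}\,\vw(i)$. Thus exact $\ell_1$ invariance forces $\vw=\vv$.

Rounding each $\vw(i)$ independently to $0$ or $1$, without changing its mean, preserves (\ref{def}) and does not enlarge supports. So flat decompositions suffice for $k_d$, and $k_d\le s+\Delta_d$. A flat decomposition of order $d$ is the same as a random vector $\xi\in\{0,1\}^n$ with mean $p$ in which any $d$ coordinates are independent. Deleting the coordinates with $p_i\in\{0,1\}$ does not change $k_d-s$, $\Delta_d$ or $\sigma$. If none remain, all our bounds are trivial. We therefore assume $0<p_i<1$.

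Let $X_1,\dots,X_n$ be fully independent bits with means $p_i$, and set
\[
q_i=1-p_i,\qquad \nu_i=p_iq_i,\qquad \chi_i=X_i-p_i,\qquad S=\sum_iX_i.
\]
Then $S$ has mean $s$ and variance $\sigma^2=\sum_i\nu_i$, and
\begin{equation}\label{square}
\chi_i^2=\nu_i+(1-2p_i)\chi_i.
\end{equation}
We have $\E f(X)=f(p)$ for multilinear $f$. Also $\E g(\xi)=\E g(X)$ for every polynomial $g$ of degree at most $d$, because $\xi_i^2=\xi_i$. We abbreviate $f(X)$ to $f$ inside expectations, and write $\E[U;A]$ for $\E[U1_A]$.

The lower bounds use squares of polynomials, in the spirit of \cite{T}.

\begin{theorem}\label{lower}
For all $d\ge1$ and $\|\vv\|_\infty\le1$,
\[
k_d(\vv)\ge s+h_{\lceil d/2\rceil}\sigma-d,\qquad
\Delta_d(\vv)\ge h_{\lfloor d/2\rfloor+1}\sigma-d.
\]
\end{theorem}

\begin{proof}
Let $m$ be either of the two indices, so that $m\le d$. The number $h_m$ is the largest eigenvalue of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{m-1}$. In particular $h_m\le2\sqrt m$. If $\sigma^2\le m/4$, then $h_m\sigma\le d$, and the claims follow from $k_d\ge s$ and $\Delta_d\ge0$. Otherwise put $\tilde\sigma=\sqrt{\sigma^2-m/4}$, and note that $h_m\tilde\sigma\ge h_m\sigma-m$.

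Let $e_r$ be the elementary symmetric polynomials and $E_r=e_r(\nu)$. Since $\nu_i\le1/4$, we have $(r+1)E_{r+1}\ge(\sigma^2-r/4)E_r$. The functions $u_r=e_r(\chi)/\sqrt{E_r}$, $0\le r<m$, are orthonormal. By (\ref{square}), $\E[(S-s)u_ru_{r'}]=0$ for $|r-r'|\ge2$, and
\[
\E[(S-s)u_r^2]\ge-r,\qquad
\E[(S-s)u_ru_{r+1}]=(r+1)\sqrt{\frac{E_{r+1}}{E_r}}\ge\tilde\sigma\sqrt{r+1}.
\]
Let $(a_r)_{r=0}^{m-1}$ be a nonnegative unit eigenvector for $h_m$, and put $\ell=\sum_ra_ru_r$.

For $m=\lceil d/2\rceil$, the polynomial $(k_d-S)\ell^2$ has degree at most $d$ and is nonnegative on the summands of an optimal flat decomposition. Hence
\[
k_d-s\ge\E[(S-s)\ell^2]\ge h_m\tilde\sigma-(m-1)\ge h_m\sigma-d.
\]

For $m=\lfloor d/2\rfloor+1$ we may assume $m\ge2$. Write $\ell=\ell_1+\ell_2$, where $\ell_1$ collects the terms with $r\equiv m\pmod2$. The polynomial $(\Delta_d^2-(S-s)^2)\ell_1^2$ has degree at most $2m-2\le d$, so its expectation is nonnegative in the same way. Since $\E\ell_1^2+\E\ell_2^2=1$, the Cauchy--Schwarz inequality gives
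\[
\tfrac12\Delta_d\ge\Delta_d\sqrt{\E\ell_1^2\,\E\ell_2^2}
\ge\E[(S-s)\ell_1\ell_2]\ge\tfrac12h_m\tilde\sigma.\qedhere
\]
\end{proof}

For the upper bounds we use the standard duality for limited independence.

\begin{lemma}\label{dual}
The vector $p$ has a decomposition of order $d$ with summands in $\Omega\subseteq\{0,1\}^n$ if and only if $f(p)\ge0$ for every $f\in\cP_d$ that is nonnegative on $\Omega$.
\end{lemma}

\begin{proof}
Map each point to the list of its multilinear monomials of degree at most $d$. The decomposition exists exactly when the image of $p$ lies in the convex hull of the image of $\Omega$. Now apply the separation theorem.
\end{proof}

For $0\le\theta\le1$, obtain $X^\theta$ from $X$ by changing each coordinate $X_i=1$ to $0$, independently, with probability $\theta q_i$. Let $D$ be the number of changed coordinates. For $f\in\cP_d$,
\begin{equation}\label{thinpoly}
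\E[f(X^\theta)\mid X]=f\big((1-\theta q_1)X_1,\dots,(1-\theta q_n)X_n\big)
\end{equation}
is a polynomial of degree at most $d$ in $\theta$. For $z>0$ and any function $U$, a computation in each coordinate gives
\begin{equation}\label{thin}
\E[U(X^\theta)z^D]
=\E\Big[U(X)\prod_{X_i=1}(1-\theta q_i)\prod_{X_i=0}(1+\theta p_iz)\Big].
\end{equation}
If $\theta<1$ and $z=1/(1-\theta)$, then $z(1-\theta q_i)=1+\theta p_iz=q_i+p_iz$ for every $i$. Replacing $U(X)$ by $U(X)z^S$ in (\ref{thin}), we obtain
\begin{equation}\label{identity}
\E[U(X^\theta)z^S]=\E U(X)\cdot\E z^S,\qquad z=\frac1{1-\theta}.
\end{equation}

This identity leads to a problem in one variable, however unequal the $p_i$ are. The next proof shows that most of the mass of $|f|$ lies in a fixed range of $S$, as in the restricted range inequalities of Mhaskar and Saff \cite{MS}.

\begin{theorem}\label{uniform}
For all $d\ge1$ and $\|\vv\|_\infty\le1$, with $N=d+3d^{1/3}$,
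\[
k_d(\vv)-s\le\Delta_d(\vv)\le\sigma\sqrt{2N}+3N.
\]
\end{theorem}

\begin{proof}
Put $\tau=\sigma\sqrt{2N}+3N$. It suffices to show that
\begin{equation}\label{tail}
\E[|f|;S>s+\tau]\le e^{-2}\qquad\mbox{whenever }f\in\cP_d,\ \E|f|=1.
\end{equation}
Indeed, replacing each $X_i$ by $1-X_i$ gives the same bound for $S<s-\tau$. If $f\ge0$ where $|S-s|\le\tau$, then $f(p)\ge1-4e^{-2}>0$, and Lemma \ref{dual} applies.

By (\ref{thinpoly}), $g(\theta)=\E[\sgn f(X)\cdot f(X^\theta);S>s+\tau]$ is a polynomial of degree at most $d$. The left side of (\ref{tail}) is $g(0)$, which we may assume positive. Write $e^\lambda=1/(1-\theta)$. By (\ref{identity}) and Bennett's bound $\E e^{\lambda\chi_i}\le\exp(\nu_i(e^\lambda-1-\lambda))$,
\[
|g(\theta)|\le\E\big[|f(X^\theta)|e^{\lambda(S-s-\tau)}\big]
\le\exp\big(-\lambda\tau+\sigma^2(e^\lambda-1-\lambda)\big).
\]
Here $\lambda\ge\theta$, and for $\theta<3/4$,
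\[
e^\lambda-1-\lambda=\sum_{r\ge2}\Big(1-\frac1r\Big)\theta^r\le\frac{\theta^2}{2(1-4\theta/3)}.
\]
Define $b\in(0,1/3)$ by $1/b=3+\sigma/\sqrt{2N}$, and let $B=\sigma^2/(2(1-3b))$. Then $\tau=Bb+N/b$, and
\begin{equation}\label{logg}
\log|g(\theta)|\le-\tau\theta+B\theta^2\qquad(0\le\theta\le2b).
\end{equation}

Let $\gamma=d^{-1/3}$, $\rho=e^{-\gamma}$, and
\[
\theta(\zeta)=\frac{b\,(1-\rho\zeta)(1-\rho/\zeta)}{1+\rho^2}.
\]
Then $\theta(\rho)=0$. On the unit circle, $\theta(\zeta)$ takes values in $(0,2b)$ and has average $b$, and the Poisson kernel at $\rho$ is
\[
\frac{1-\rho^2}{|\zeta-\rho|^2}=\frac{b\tanh\gamma}{\theta(\zeta)}.
\]
The function $\zeta^dg(\theta(\zeta))$ is a polynomial, so the logarithm of its modulus is subharmonic. With (\ref{logg}), this yields
\[
-d\gamma+\log g(0)\le b\tanh\gamma\,(-\tau+Bb)=-N\tanh\gamma.
\]
Finally, $(d\gamma+2)\coth\gamma\le(d\gamma+2)(1/\gamma+\gamma/3)\le N$. Hence $\log g(0)\le-2$.
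\end{proof}

\section{The Optimal Sparsity for a Fixed Order}

We now show that the lower bounds are attained up to an additive constant.

\begin{theorem}\label{fixed}
For each $d\ge1$ there is a constant $C_d$ such that, for all $n$ and all $\vv\in\R^n$ with $\|\vv\|_\infty\le1$,
\[
k_d(\vv)\le s+h_{\lceil d/2\rceil}\sigma+C_d,\qquad
\Delta_d(\vv)\le h_{\lfloor d/2\rfloor+1}\sigma+C_d.
\]
\end{theorem}

The proof rests on four lemmas. Throughout this section, positive constants $c,C$ and implied constants depend only on $d$. The same is true of the meaning of ``$\sigma$ large'' in the lemmas. We fix $f\in\cP_d$ with $\E|f|=1$ and write
\[
Y=(S-s)/\sigma,\qquad y_j=(j-s)/\sigma\quad(j\in\mathbb Z).
\]
For a polynomial $P$ in one variable, $\|P\|$ is the largest modulus of its coefficients.

We recall Chebyshev's extrapolation bound. If $g$ is a complex polynomial of degree at most $d$, and $I$ is a real interval with center $u_0$ and length $2r$, then
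\begin{equation}\label{cheb}
|g(u)|\le(2L)^d\max_I|g|\qquad(u\in\R,\ |u-u_0|\le Lr,\ L\ge1).
\end{equation}
Let $T_t$ be the averaging operator that keeps each coordinate with probability $t$ and otherwise resamples it. It is self-adjoint, and $T_tf(X)=f(p+t\chi)$. So $\E[f\,T_tU]$ is a polynomial of degree at most $d$ in $t$, and (\ref{cheb}) gives
\begin{equation}\label{noise}
|\E[fU]|\le14^d\max_{0\le t\le1/4}\E\big[|f|\,|T_tU|\big]
\end{equation}
for every complex function $U$. This use of extrapolation appears, for fair bits, in \cite{EI}.

\begin{lemma}\label{mgf}
If $a_i\in\R$ and $|a_i|\le\lambda\le1$, then $\E\big[|f|e^{\sum a_i\chi_i}\big]\le e^{6d+3\lambda^2\sigma^2}$.
\end{lemma}

\begin{proof}
Let $\Lambda$ be the maximum of the left side over all such $a$, and let it be attained at $W=e^{\sum a_i\chi_i}$. We have $1\le\E e^{a_i\chi_i}\le e^{a_i^2\nu_i}$, and Hoeffding's lemma gives $te^u+1-t\le e^{tu+u^2/8}$. Using (\ref{square}), we get
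\[
T_tW=\prod_i\big(te^{a_i\chi_i}+(1-t)\E e^{a_i\chi_i}\big)
\le e^{9\lambda^2\sigma^2/8}\,e^{\sum a_i'\chi_i},
\]
where $a_i'=ta_i+a_i^2(1-2p_i)/8$. If $t\le1/4$, then $|a_i'|\le\lambda/2$, so $\E[|f|e^{\sum a_i'\chi_i}]\le\Lambda^{1/2}$ by the Cauchy--Schwarz inequality. Now (\ref{noise}) with $U=W\sgn f$ gives $\Lambda\le14^de^{9\lambda^2\sigma^2/8}\Lambda^{1/2}$, which implies the claim.
\end{proof}

The next lemma takes the place of symmetrization. Define
\[
F(a)=f\Big(p_1+\frac{a_1\nu_1}\sigma,\dots,p_n+\frac{a_n\nu_n}\sigma\Big)\qquad(a\in\mathbb C^n),
\]
\[
Q(u)=F(u,\dots,u)=\sum_{r=0}^db_ru^r,\qquad P=\sum_{r=0}^db_rH_r.
\]
Then $\int e^{\ii\omega y}P(y)\varphi(y)\,dy=Q(\ii\omega)e^{-\omega^2/2}$. In particular, $\int P\varphi=f(p)$.

\begin{lemma}\label{local}
For $\sigma$ large, $\|Q\|\le C$, $\|P\|\le C$, and
\[
\big|\sigma\,\E[f;S=j]-P(y_j)\varphi(y_j)\big|\le C/\sigma\qquad\mbox{for all }j\in\mathbb Z.
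\]
\end{lemma}

\begin{proof}
By multilinearity, $F(a)=\E[f\prod_i(1+a_i\chi_i/\sigma)]$. If $\|a\|_\infty\le1$, then by (\ref{square})
\[
\prod_i|1+a_i\chi_i/\sigma|
\le\exp\sum_i\Big(\frac{\chi_i\,\mathrm{Re}\,a_i}\sigma+\frac{\chi_i^2}{2\sigma^2}\Big)
=e^{1/2}e^{\sum a_i'\chi_i}
\]
with $|a_i'|\le2/\sigma$. So $|F(a)|\le C$ by Lemma \ref{mgf}. This bounds $\|Q\|$, and hence $\|P\|$. Since $F$ has degree at most $d$, restriction to complex lines through $0$ gives $|F(a)|\le C(1+\|a\|_\infty)^d$ for all $a$. Cauchy's estimate then gives
\begin{equation}\label{lip}
|F(a)-F(\tilde a)|\le C(1+\|a\|_\infty+\|\tilde a\|_\infty)^d\,\|a-\tilde a\|_\infty.
\end{equation}

For $|\omega|\le\pi\sigma$, let $\Psi(\omega)=\E[fe^{\ii\omega Y}]$ and $z=e^{\ii\omega/\sigma}$. Suppose first that $|\omega|\le\sigma^{1/3}$. We have
\[
z^{X_i}=(q_i+p_iz)\Big(1+\frac{a_i\chi_i}\sigma\Big),\qquad
a_i=\frac{\sigma(z-1)}{q_i+p_iz}=\ii\omega+O(\omega^2/\sigma),
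\]
so $\Psi(\omega)=F(a)\,\E e^{\ii\omega Y}$. Since $\log\E e^{\ii u\chi_i}=-\nu_iu^2/2+O(\nu_i|u|^3)$ for small $u$, we also have $\E e^{\ii\omega Y}=e^{-\omega^2/2}(1+O(|\omega|^3/\sigma))$. Together with (\ref{lip}), this shows that
\begin{equation}\label{low}
|\Psi(\omega)-Q(\ii\omega)e^{-\omega^2/2}|\le\frac C\sigma(1+|\omega|)^{d+3}e^{-\omega^2/2}
\qquad(|\omega|\le\sigma^{1/3}).
\end{equation}

For the other frequencies, note that $T_tz^S=\prod_i(1-r_i+r_iz)$, where $r_i=p_i+t\chi_i$. We have $|1-r_i+r_iz|^2=1-r_i(1-r_i)|z-1|^2$, and $r_i(1-r_i)\ge(1-t)\nu_i$ by concavity. As $|z-1|\ge2|\omega|/(\pi\sigma)$, inequality (\ref{noise}) gives
\begin{equation}\label{high}
|\Psi(\omega)|\le14^de^{-3\sigma^2|z-1|^2/8}\le14^de^{-\omega^2/7}.
\end{equation}
The lemma follows by using (\ref{low}) and (\ref{high}) to compare the inversion formulas
\begin{align*}
\sigma\,\E[f;S=j]&=\frac1{2\pi}\int_{-\pi\sigma}^{\pi\sigma}e^{-\ii\omega y_j}\Psi(\omega)\,d\omega,\\
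P(y_j)\varphi(y_j)&=\frac1{2\pi}\int_\R e^{-\ii\omega y_j}Q(\ii\omega)e^{-\omega^2/2}\,d\omega.\qedhere
\end{align*}
\end{proof}

To use this approximation, we must know that the main term is not too small. That will follow from the next lemma.

\begin{lemma}\label{window}
Let $J$ be $[-1,0]$ or $[0,1]$. For $\sigma$ large, $\E[|f|;Y\in J]\ge c$.
\end{lemma}

\begin{proof}
Let $L=6d+5$. Lemma \ref{mgf} with $\lambda=1/\sigma$ gives $\E[|f|;|Y|>L]\le2e^{-2}<1/2$. So there is $\alpha\in[-L,L]$ such that the event $A=\{|Y-\alpha|\le1/8\}$ satisfies $\E[|f|;A]\ge1/(16L)$. Let $\beta$ be the midpoint of $J$. Replacing each $X_i$ by $1-X_i$ and $J$ by $-J$ if necessary, we may assume $\alpha\ge\beta$.

By (\ref{thinpoly}), $g(u)=\E[\sgn f(X)\cdot f(X^{u/\sigma});A]$ is a polynomial of degree at most $d$, and $g(0)\ge1/(16L)$. By (\ref{cheb}), there is
\[
u\in[\alpha-\beta,\ \alpha-\beta+1/8]\subseteq[0,L+1]
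\]
with $|g(u)|\ge c_1>0$. Put $\theta=u/\sigma$. If $A$ occurs and $|D-u\sigma|\le\sigma/4$, then $Y(X^\theta)=Y-D/\sigma$ lies in $J$. Therefore
\begin{equation}\label{split}
c_1\le\E\big[|f(X^\theta)|;Y(X^\theta)\in J\big]+\E\big[|f(X^\theta)|;|D-u\sigma|>\sigma/4\big].
\end{equation}

Apply $1+y\le e^y$ to each factor in (\ref{thin}), with $z=e^\lambda$. For $U\ge0$ this gives
\[
\E[U(X^\theta)e^{\lambda(D-u\sigma)}]
\le e^{u\sigma(e^\lambda-1-\lambda)}\,
\E\Big[U(X)\,e^{-\theta\sum_i(q_i+p_ie^\lambda)\chi_i}\Big].
\]
Taking $\lambda=0$, we see that the first term on the right of (\ref{split}) is at most $e^u\,\E[|f|;Y\in J]$. Taking $\lambda=\pm\sigma^{-1/2}$ and $U=|f|$, we get from Lemma \ref{mgf} the bound $e^{u+6d+27u^2}\le C$. So the second term in (\ref{split}) is at most $2Ce^{-\sqrt\sigma/4}$, which is less than $c_1/2$ for $\sigma$ large.
\end{proof}

\begin{lemma}\label{gauss}
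For $m\ge1$ there are $c,\varepsilon_0>0$, depending only on $m$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, and let $R$ be a real polynomial of degree at most $2m$ whose coefficient $a$ of $y^{2m}$ is nonnegative. If $R(y)\ge0$ for $|y|\le h_m+\varepsilon$, then $\int R\varphi\ge c\,\varepsilon\|R\|$.
\end{lemma}

\begin{proof}
Let $\eta_1,\dots,\eta_m$ be the zeros of $H_m$, and let $\mu_l>0$ be the weights of the Gauss quadrature for $\varphi$. The quadrature is exact for $R-aH_m^2$, so
\[
I:=\int R\varphi=m!\,a+\sum_l\mu_lR(\eta_l).
\]
Thus $a$ and all $R(\eta_l)$ lie in $[0,CI]$. For $\varepsilon\le1$, Taylor's formula and $R(\eta_l\pm\varepsilon)\ge0$ give $|R'(\eta_l)|\le CI/\varepsilon+C\varepsilon\|R\|$. The $2m+1$ numbers $a$, $R(\eta_l)$, $R'(\eta_l)$ determine $R$ linearly. Hence $\|R\|\le CI/\varepsilon+C\varepsilon\|R\|$, and we take $\varepsilon_0$ small enough to absorb the last term.
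\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
First, $\Delta_1\le1$. To see this, append the coordinate $\lceil s\rceil-s$ to $p$ and apply the decomposition of \cite{XX} with $k=\lceil s\rceil$. Each summand is then a $0$--$1$ vector with exactly $k$ ones, and we delete the added coordinate.

Since $k_d$ and $\Delta_d$ are nondecreasing in $d$, it remains to find, for some constant $K$, a decomposition with summands in $\Omega\subseteq\{0,1\}^n$ in these two cases:
\begin{enumerate}
\item[(a)] $d=2m$, $m\ge1$, and $\Omega=\{S\le s+h_m\sigma+K\}$;
\item[(b)] $d=2m-1$, $m\ge2$, and $\Omega=\{|S-s|\le h_m\sigma+K\}$.
\end{enumerate}
We shall choose $K\ge2$ depending only on $d$; the constants below do not depend on $K$. Theorem \ref{uniform} covers bounded $\sigma$ after $C_d$ is enlarged. So we may assume that $\sigma$ is large in terms of $d$ and $K$, and in particular that $K/\sigma\le\min(1,\varepsilon_0)$.

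Let $f\in\cP_d$ be nonnegative on $\Omega$, with $\E|f|=1$. By Lemma \ref{dual}, we must show that $f(p)=\int P\varphi\ge0$. Put $\varepsilon=(K-1)/\sigma$. The polynomial $P$ has three properties.

\begin{enumerate}
\item $\|P\|\ge c$. In both cases $\Omega$ contains the set $\{-1\le Y\le0\}$, which meets at most $\sigma+1$ levels of $S$. By Lemma \ref{window}, $\sigma\E[f;S=j]$ is bounded below by a positive constant on one of these levels. Now apply Lemma \ref{local}.

\item $P(y)\ge-C/\sigma$ for $|y|\le h_m+\varepsilon$. Such a $y$ is within $1/\sigma$ of a point $y_j$ with $|y_j|\le h_m+K/\sigma$. There $\E[f;S=j]\ge0$, so $P(y_j)\ge-C/\sigma$ by Lemma \ref{local}. Moreover, $|P'|\le C$ on $[-h_m-1,h_m+1]$.

\item The coefficient of $y^{2m}$ in $P$ is at least $-C/\sigma$. In case (b) it is zero. In case (a) it equals $b_{2m}$, and we consider the vector $\tilde p=(p_1^2,\dots,p_n^2)$. Its parameters are $\tilde s=s-\sigma^2$ and $\tilde\sigma^2=\sum_i\nu_ip_i(1+p_i)\le2\sigma^2$. By Theorem \ref{uniform}, it has a flat decomposition of order $d$ whose summands have at most
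\[
s-\sigma^2+2\sigma\sqrt N+3N\le s
\]
ones. These summands lie in $\Omega$, so $Q(-\sigma)=f(\tilde p)\ge0$. Dividing by $\sigma^{2m}$ and using $\|Q\|\le C$, we get $b_{2m}\ge-C/\sigma$.
\end{enumerate}

For a suitable constant $C'$, the polynomial $R=P+C'(1+y^{2m})/\sigma$ therefore satisfies the hypotheses of Lemma \ref{gauss}, and $\|R\|$ is bounded below by a positive constant. Consequently
\[
f(p)\ge\int R\varphi-\frac C\sigma\ge\frac{c(K-1)-C}\sigma.
\]
The choice $K=2+C/c$ completes the proof.
\end{proof}

\begin{corollary}
Along any sequence of signals and orders with $d\ge3$ and $d/\sigma^2\to0$,
\[
\frac{k_d(\vv)-s}{h_{\lceil d/2\rceil}\,\sigma}\to1
\qquad\mbox{and}\qquad
\frac{\Delta_d(\vv)}{h_{\lfloor d/2\rfloor+1}\,\sigma}\to1.
\]
\end{corollary}

\begin{proof}
It is enough to consider subsequences on which $d$ is constant or $d\to\infty$. In the first case use Theorems \ref{lower} and \ref{fixed}. In the second use Theorems \ref{lower} and \ref{uniform}, the classical estimate $h_m\sim2\sqrt m$ \cite{Sz}, and $d=o(\sigma\sqrt d)$.
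\end{proof}

\begin{remark}
Some restriction on $d$ is needed in the corollary, since $\vv=(\frac12,\dots,\frac12)$ has $k_d(\vv)-s\le2\sigma^2$ for every $d$. By Carath\'eodory's theorem, our decompositions can be taken to have at most $\sum_{r\le d}\binom nr$ summands. The proofs do not give an efficient way to find them, and they leave open whether $C_d$ can be taken to be $O(d)$.
\end{remark}

\section{Polynomial Inequalities on Sparse Signals}

The decomposition of order one lets us check a linear inequality on a polytope by checking it on sparse vectors. We can now say how sparse the test vectors may be in higher degree. For $s>0$, let $K_d(s)$ be the least $k$ such that, for all $n$ and all $f\in\cP_d$,
\begin{equation}\label{transfer}
\max_{\vv\in[0,1]^n,\ \|\vv\|_1\le s}f(\vv)\ \le\ \max_{\vw\in\{0,1\}^n,\ \|\vw\|_1\le k}f(\vw).
\end{equation}

\begin{theorem}
With $h=h_{\lceil d/2\rceil}$ and $N=d+3d^{1/3}$,
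\[
h\sqrt s-d\ \le\ K_d(s)-s\ \le\ \min\big\{h\sqrt s+C_d,\ \sqrt{2Ns}+3N\big\}.
\]
\end{theorem}

\begin{proof}
Every $\vv$ on the left of (\ref{transfer}) has $\sigma\le\sqrt s$, and $f(\vv)$ is an average of values of $f$ at $k_d(\vv)$-sparse $0$--$1$ vectors. So the upper bound follows from Theorems \ref{uniform} and \ref{fixed}.

Conversely, suppose that (\ref{transfer}) holds for all $f\in\cP_d$. Applying it to $-f$ and using Lemma \ref{dual}, we get $k\ge k_d(\vv)$ for every such $\vv$. For $\vv=(s/n,\dots,s/n)$ with $n>s$, Theorem \ref{lower} gives $k\ge s+h\sqrt{s-s^2/n}-d$. Now let $n\to\infty$.
\end{proof}

\begin{remark}
The same averaging applies to signed signals and to vector-valued multilinear measurements. For example, let $\Phi$ have unit columns and restricted isometry constant $\delta_k$. The function $\|\Phi\vv\|_2^2-\|\vv\|_2^2$ belongs to $\cP_2$, and $\sum_tx_t\|\vw_t\|_2^2\le\|\vv\|_1$. Hence $\big|\|\Phi\vv\|_2^2-\|\vv\|_2^2\big|\le\delta_k\|\vv\|_1$ whenever $\|\vv\|_\infty\le1$ and $\|\vv\|_1\le k-C_2$.
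\end{remark}

\begin{thebibliography}{99}
\bibitem{B} L. Bazzi, On the tightness of Tiet\"av\"ainen's bound for distributions with limited independence, arXiv:1707.00552.
\bibitem{BGP} I. Benjamini, O. Gurel-Gurevich, and R. Peled, On $k$-wise independent distributions and Boolean functions, arXiv:1201.3261.
\bibitem{BHLV} R. Boppana, J. H{\aa}stad, C. H. Lee, and E. Viola, Bounded independence versus symmetric tests, {\sl ACM Transactions on Computation Theory}, 11(2019).
\bibitem{CZ} T. Cai and A. Zhang, Sparse representation of a polytope and recovery of sparse signals and low-rank matrices, {\sl IEEE Transactions on Information Theory}, 60(2014), 122--132.
\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, {\sl IEEE Transactions on Information Theory}, 51(2005), 4203--4215.
\bibitem{EI} A. Eskenazis and P. Ivanisvili, Polynomial inequalities on the Hamming cube, {\sl Probability Theory and Related Fields}, 178(2020), 235--287.
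\bibitem{MS} H. N. Mhaskar and E. B. Saff, Where does the sup norm of a weighted polynomial live?, {\sl Constructive Approximation}, 1(1985), 71--91.
\bibitem{RN} A. K. Ramachandra and K. Natarajan, Tight probability bounds with pairwise independence, arXiv:2006.00516.
\bibitem{Sz} G. Szeg\H{o}, {\sl Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975, Section 6.32.
\bibitem{T} A. Tiet\"av\"ainen, An upper bound on the covering radius as a function of the dual distance, {\sl IEEE Transactions on Information Theory}, 36(1990), 1472--1474.
\bibitem{XX} G. Xu and Z. Xu, On the $\ell_1$-norm invariant convex $k$-sparse decomposition of signals, arXiv:1305.6021.
\end{thebibliography}
\end{document}
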